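\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{times}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\Ac}{{\cal A}}
\newcommand{\Cc}{{\cal C}}
\newcommand{\Gc}{{\cal G}}
\newcommand{\Nc}{{\cal N}}
\newcommand{\capa}{\mathrm{cap}}

\newtheorem{MyTheorem}{Theorem}
\newtheorem{MyLemma}{Lemma}
\newtheorem{MyCorollary}{Corollary}
\newtheorem{MyRemark}{Remark}

\title{The Worst-Case Cost of Interference Among Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A relay that decodes the source message can cancel the interference from downstream relays that do the same. Mari\'c and Hui noted that this cancellation fails when downstream relays compress, and used rate splitting to recover part of the loss. We ask how much of the loss due to interference among relays can be recovered by any code. We consider Gaussian networks with fixed gains, independent noises, one source and one destination. In a cascade of relay networks where each stage may interfere with the $w$ preceding stages, the cut-set bound does not depend on the interfering links, and time division retains a fraction $1/(w+1)$ of the interference-free capacity. We prove that this fraction is exact in the worst case over gains and over stages of unrestricted size. We also show that quantization indices can interfere in the same way as independent messages. Any Gaussian multiple-unicast network can be placed inside a single-flow network whose capacity, after an explicit shift and rescaling, is within a prescribed $\epsilon$ of a given weighted sum capacity of the original network. A mixed strategy of compressing and decoding relays is optimal to the same accuracy.
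\end{abstract}

\section{Introduction}
In a wireless network that carries a single message, all relays work toward the same goal, and interference among them is often harmless. If the relays use decode-and-forward (DF) \cite{CoverElGamal79} in sequence, each one knows what the downstream relays send and subtracts it \cite{KGG}. If they all quantize, the cut-set bound is achieved within a gap proportional to the number of antennas, whatever the gains \cite{ADT}, \cite{NNC}. Mixed strategies, in which some relays decode and others quantize, can do better than either \cite{HouKramer}. Mari\'c and Hui \cite{MaricHui} pointed out their weakness: a DF relay cannot subtract a downstream signal that it does not know. They proposed to split the quantization index, much as a message is split in an interference channel \cite{HK}. They showed a gain with two relays and left larger networks for future work.

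In this paper, we ask whether the loss is a defect of known schemes or a property of the network. Consider a multihop network made of stages in series, and add links from later stages back to earlier ones. These links do not change the cut-set bound. Moreover, every message that travels on them has already passed through the earlier stages. One may therefore hope that some combination of rate splitting, precoding, structured codes and feedback removes most of their effect. We show that in the worst case {\it no code does essentially better than letting the interfering stages take turns}.

The main contributions are the following.
\begin{enumerate}
\item For Gaussian cascades with backward links that span at most $w$ stages, the worst-case ratio of the capacity to the interference-free capacity is exactly $1/(w+1)$. The worst case is over all gains and all stage sizes (Theorem~\ref{thm:cascade}).
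\item Every Gaussian multiple-unicast problem occurs as the problem of carrying quantization indices in a single-flow network. Its weighted sum capacity appears, to any prescribed accuracy, as a small additive term in the capacity of that network. A mixed strategy is optimal to the same accuracy (Theorem~\ref{thm:embed}).
\item The first result also holds with single-antenna nodes, and so does the second if the given network has single-antenna nodes (Corollary~\ref{cor:single}).
\end{enumerate}

The gap between capacity and the cut-set bound is known to grow linearly with network size in the worst case \cite{CourtadeOzgur}, \cite{WuOzgur}. Chern, Farnia and \"Ozg\"ur \cite{Chern} showed that a suitable set of feedback links can be removed from a single-flow network while changing its capacity by at most a constant per antenna. These results do not determine the fraction of capacity that backward links can destroy.

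The work closest to our second result is by Wydaeghe \cite{Wydaeghe}, who proved that the capacity of a Gaussian relay network can be uncomputable. That proof places interference channels of a special form inside a relay network. It uses beamforming to keep their receivers apart, and a converse for those channels that tolerates dependence among the senders. The classification in \cite{Wydaeghe} also implies that the sum capacity of a scalar interference channel with rational gains equals the capacity of some relay network, obtained by encoding a program. Our embedding is direct: it contains the given network, it is the same for all networks with a given number of flows and rate bound, and it translates codes in both directions. The given network may have real gains, relays and cycles.

The obstacle to such an embedding is that a common source can correlate the flows. For general networks, even a vanishing amount of dependence leads to the edge removal problem \cite{LangbergEffros}. Compressing relays avoid this obstacle, because their noises are exactly independent.

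\section{Main Results}
Logarithms are natural, $C(x)=\frac12\ln(1+x)$, and $[m]=\{1,\ldots,m\}$.

A {\it Gaussian network} has finitely many full-duplex nodes, each with finitely many transmit and receive antennas. At time $t$, receive antenna $j$ observes
\begin{equation}
Y_j(t)=\sum_i h_{ij}X_i(t)+Z_j(t).
\end{equation}
The gains $h_{ij}$ are fixed real numbers, and the $Z_j(t)$ are independent ${\cal N}(0,1)$ variables. A single-antenna node has at most one antenna of each kind.

A {\it flow} is a pair of distinct nodes, a source and a destination. Different flows have independent uniform messages. In a code of length $n$, each input at time $t$ is a function of the node's own messages and of its observations before time $t$. Each transmit antenna satisfies $\sum_t E[X_i(t)^2]\le n$. The capacity region $\Cc(\Gc)$ of a network $\Gc$ is the closure of the set of rate vectors achievable with vanishing average error probability.

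A {\it relay network} $\Nc$ has one flow, and $\capa(\Nc)$ denotes its capacity. Its cut-set bound is the maximum, over input laws with unit powers, of $\min_\Omega I(X_\Omega;Y_{\Omega^c}|X_{\Omega^c})$. Here $\Omega$ ranges over the node sets that contain the source but not the destination.

\subsection{Backward Interference}
A {\it cascade} consists of $K$ relay networks, called {\it stages}, joined at nodes $0,\ldots,K$, called {\it hubs}. Stage $k$ consists of the transmit antennas of hub $k-1$, its own relays, and the receive antennas of hub $k$. The message goes from hub $0$ to hub $K$.

The only other links are {\it backward links}. Such a link goes from a transmit antenna of stage $i$ to a receive antenna of stage $k<i$, and its {\it span} is $i-k$. Let $C_0$ be the smallest capacity of a stage taken alone. Without backward links, the capacity of the cascade is $C_0$.

\begin{MyTheorem}\label{thm:cascade}
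Let $K>w\ge1$.

(a) In any cascade, the cut-set bound does not depend on the backward links. If their spans are at most $w$, time division achieves $C_0/(w+1)$.

(b) For every $\epsilon>0$ there is a cascade $\Nc$ of $K$ identical stages, with backward links of span at most $w$, whose cut-set bound equals $C_0>0$ and for which
\begin{equation}\label{eq:main1}
\capa(\Nc)\le\frac{1+\epsilon}{w+1}\,C_0 .
\end{equation}
\end{MyTheorem}
\begin{IEEEproof}
The network is given in Section~\ref{sec:cascade} and the proof in Appendix~\ref{app:cascade}.
\end{IEEEproof}

\begin{MyRemark}
Interference from the next stage alone can halve the capacity. With unrestricted spans, it can be essentially optimal to let only one of the $K$ stages transmit at a time. Bound \eqref{eq:main1} applies to all codes. No relay or hub is required to decode, and the backward links may be used for feedback.
\end{MyRemark}

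\subsection{Interference Among Quantization Indices}
In the network of Theorem~\ref{thm:cascade}, a relay does not know the downstream signals because it handles only a share of the message. We next consider the cause identified in \cite{MaricHui}, namely that quantization indices depend on noise.

For a network $\Gc$ with $K$ flows and weights $\mu\in[0,1]^K$, let
\[
S_\mu(\Gc)=\max_{r\in\Cc(\Gc)}\sum_k\mu_kr_k .
\]
These numbers determine $\Cc(\Gc)$.

\begin{MyTheorem}\label{thm:embed}
Let $K\ge1$, $\rho\ge1$ and $0<\epsilon\le1$. There are explicit numbers $\alpha>0$ and $R_0$, depending only on $(K,\rho,\epsilon)$, with the following property. Let $\Gc$ be any Gaussian network with $K$ flows and sum capacity at most $\rho$, and let $\mu\in[0,1]^K$. By adding $2K+2$ nodes, and antennas at the ends of the flows, one obtains a relay network $\Nc$ with
\begin{equation}\label{eq:main2}
\left|\frac{\capa(\Nc)-R_0}{\alpha}-S_\mu(\Gc)\right|\le\epsilon .
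\end{equation}
The added gains depend only on $(K,\rho,\epsilon,\mu)$.

For each $r\in\Cc(\Gc)$, the rate $R_0+\alpha(\sum_k\mu_kr_k-\epsilon)$ is achieved in $\Nc$ by a mixed compress-and-forward and DF strategy that sends quantization indices through $\Gc$ at rates $r$.
\end{MyTheorem}
\begin{IEEEproof}
The network and the strategy are given in Section~\ref{sec:embed}, and the converse in Appendix~\ref{app:embed}.
\end{IEEEproof}

\begin{MyRemark}
Let $\Gc$ be a scalar two-user interference channel. Han--Kobayashi coding is within half a bit per user of $\Cc(\Gc)$ \cite{ETW}. On the scale of \eqref{eq:main2}, rate splitting of the quantization indices is therefore within $\ln2+2\epsilon$ of the capacity of $\Nc$. Conversely, a code for $\Nc$ of rate $R_0+\alpha x$ yields codes for $\Gc$ with weighted sum rate approaching at least $x-\epsilon$.
\end{MyRemark}

\begin{MyCorollary}\label{cor:single}
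Bound \eqref{eq:main1} is also met by a cascade of $K$ identical stages with single-antenna nodes, spans at most $w$ and $C_0>0$. If $\Gc$ has single-antenna nodes, Theorem~\ref{thm:embed} holds for a network $\Nc$ with single-antenna nodes, at the cost of more added nodes.
\end{MyCorollary}
\begin{IEEEproof}
See Appendix~\ref{app:single}.
\end{IEEEproof}

We will use the following standard coding fact.

\begin{MyLemma}\label{lem:outer}
Consider $n$ uses of a network $\Gc$ in which every node knows a random variable $T$, and the source of flow $k$ also knows $U_k$. Suppose that $T,U_1,\ldots,U_K$ and the channel noise are independent, and that the power constraints hold on average. Let $G_k$ be everything known at the end to the destination of flow $k$.

(a) The vector with entries $I(U_k;G_k|T)/n$ lies in $\Cc(\Gc)$.

(b) If all flows have the same destination, then $I(U_1,\ldots,U_K;G_1|T)/n$ is at most the sum capacity.
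\end{MyLemma}
\begin{IEEEproof}
Repeat the $n$ uses many times, resetting all nodes each time. This defines a memoryless channel with inputs $U_k$, outputs $G_k$ and time-sharing variable $T$. Independent random codebooks achieve the rates in (a) by treating interference as noise, and the sum rate in (b) by successive decoding \cite{ElGamalKim}.

In the random ensemble the repetitions are i.i.d. The empirical power of each antenna thus converges in $L^1$ to a number at most one, and so does its conditional mean given the codebooks and the time-sharing sequence. Hence some fixed choice has small error probability and all powers at most $1+o(1)$. A vanishing fraction of silent uses restores the constraints.
\end{IEEEproof}

By part (a) and Fano's inequality, common randomness does not enlarge the capacity region.

\section{The Gaussian Networks}
\subsection{A Cascade That Forces Time Division}\label{sec:cascade}
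We describe the case $K=w+1$. Fix integers $\ell\ge2$ and $Q\ge1$, and put
\begin{equation}
L=2^{\ell^3},\qquad B=Q^2,\qquad P=2^Q-1,\qquad A=C(P)=QC(1).
\end{equation}
In stage $k$, hub $k-1$ has $B$ transmit antennas, with inputs $X_{k,b}$, $b\in[B]$. Each of them serves its own {\it cluster} of relays. A cluster has one relay for each triple
\[
(j,g,\pi),\qquad j\in[\ell],\quad g\in[\ell^3],\quad \pi=(\pi_{i,l})\in[B]^{K\times L}.
\]
It thus has $M=\ell^4B^{KL}$ relays. We call $g$ the {\it level} of the relay.

Each relay has one receive antenna and $Q$ transmit antennas. Relay $(j,g,\pi)$ of cluster $(k,b)$ observes
\begin{equation}\label{eq:relay}
Y=\sqrt P\Big(X_{k,b}+\sum_{i>k}\sum_{l=1}^{2^g}(-1)^lX_{i,\pi_{i,l}}\Big)+Z .
\end{equation}
The double sum defines the backward links. Hub $k$ has $Q$ receive antennas for each cluster, on which it observes
\begin{equation}\label{eq:hub}
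J_{k,b}=\frac1M\sum_{v\in\text{cluster }(k,b)}X_v+Z_{k,b},
\end{equation}
where $X_v\in\mathbb R^Q$ is the input of relay $v$.

Without backward links, all relays of a cluster decode a submessage of rate $A$. They divide it into $Q$ parts and send each part coherently at rate $C(1)$. This achieves $BA$. The signal in \eqref{eq:hub} has at most unit power per antenna, so the cut into the hub has value at most $BQC(1)=BA$. The capacity and the cut-set bound of a stage are therefore both equal to
\begin{equation}\label{eq:C0}
C_0=BA .
\end{equation}

The design has two features. First, the relays are too weak to be heard unless many of them send the same signal. Second, they see different interference, so the hub cannot precode for all of them; a similar difficulty arises in multicast dirty paper coding \cite{Khisti}.

\subsection{A Relay Network That Contains a Given Network}\label{sec:embed}
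Let flow $k$ of $\Gc$ go from node $u_k$ to node $v_k$. Put
\begin{align}
m&=1+\lceil2\rho(\rho+K^2+1)/\epsilon\rceil, &
\rho'&=K\big(mC(m)+\rho/m\big),\nonumber\\
m'&=1+\lceil2m\rho'(\rho'+2)/\epsilon\rceil, &
\alpha&=1/(mm'),\label{eq:param}\\
R_0&=Km'C(m')+KmC(m)/m'.\nonumber
\end{align}
Every link below uses new antennas. An {\it isolated link} is a scalar Gaussian link whose antennas take part in no other link.

{\it One destination:} Add nodes $a_k$ and $b_k$, $k\in[K]$, and a node $d$. Node $a_k$ sends $X_k\in\mathbb R^m$. Nodes $b_k$ and $u_k$ respectively observe
\begin{equation}\label{eq:weak1}
Y_k=\sqrt m\,X_k+Z_k,\qquad V_k=\sqrt{\mu_k}\,X_k+N_k .
\end{equation}
Add an isolated link of capacity $\rho$ from $v_k$ to $b_k$, and one of capacity $\rho'/K$ from $b_k$ to $d$. Let $\Ac$ be this network, with flows from $a_1,\ldots,a_K$ to $d$.

{\it One source:} Add to $\Ac$ a source that sends $X'_1,\ldots,X'_K\in\mathbb R^{m'}$. Nodes $d$ and $a_k$ respectively observe
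\begin{equation}\label{eq:weak2}
Y'_k=\sqrt{m'}\,X'_k+Z'_k,\qquad V'_k=X'_k+N'_k .
\end{equation}
This is the relay network $\Nc$, with destination $d$.

{\it Compression at a weak relay:} Consider one coordinate of \eqref{eq:weak1}, with a Gaussian input. Suppose that the observer of $V$ can convey $x$ nats per use to the observer of $Y$. Compress-and-forward \cite{CoverElGamal79} achieves $I(X;Y,\hat V)$ if $I(V;\hat V|Y)\le x$.

Let $\hat V$ be $V$ plus independent Gaussian noise, with the variance chosen so that equality holds. With $\theta=\mu_k/(m+1)$, the gain over $C(m)$ is
\[
\frac12\ln\frac{1+\theta}{1+\theta e^{-2x}}
\ \ge\ \frac{\theta(1-e^{-2x})}{2(1+\theta)}
\ \ge\ \frac{\theta x(1-x)}{1+\theta}.
\]
Use a separate code on each coordinate, with $x=r_k/m$. An index of total rate $r_k$ then supports the rate
\begin{equation}\label{eq:cf}
mC(m)+\frac{\mu_kr_k}{m}\Big(1-\frac{r_k+2}{m}\Big).
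\end{equation}

{\it The mixed strategy:} Let $r\in\Cc(\Gc)$, so that $r_k\le\rho$. In $\Ac$, node $u_k$ quantizes $V_k$, and the indices are sent by a code for $\Gc$. Common random offsets make the indices uniform and independent. Node $v_k$ passes its index to $b_k$, which decodes the message of $a_k$ and forwards it to $d$. These steps are pipelined over blocks.

The last link has enough capacity for \eqref{eq:cf}. We thus achieve in $\Ac$ the sum rate
\[
\Sigma(r)=KmC(m)+\frac1m\Big(1-\frac{\rho+2}{m}\Big)\sum_k\mu_kr_k\ \le\ \rho' .
\]
In $\Nc$, node $a_k$ quantizes $V'_k$, and the scheme just described carries these indices to $d$. Applying \eqref{eq:cf} to \eqref{eq:weak2} gives the rate
\[
R=Km'C(m')+\frac{\Sigma(r)}{m'}\Big(1-\frac{\rho'+2}{m'}\Big).
\]
By \eqref{eq:param},
\begin{equation}\label{eq:ach}
\frac{R-R_0}{\alpha}\ge\sum_k\mu_kr_k-\frac{\rho(\rho+2)}m-\frac{m\rho'(\rho'+2)}{m'}\ge\sum_k\mu_kr_k-\epsilon .
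\end{equation}
This proves the achievability part of Theorem~\ref{thm:embed}.

\section{Discussion and Future Work}
We showed that interference among relays that serve one message can be as harmful as interference among unrelated users. Backward links can reduce the capacity of a cascade to the time-division rate while leaving the cut-set bound unchanged. In addition, the problem of coding interfering quantization indices contains every Gaussian multiple-unicast problem.

Both theorems use designed networks. The stages in Theorem~\ref{thm:cascade} are very large, and the factor $\alpha$ in Theorem~\ref{thm:embed} is small. By \cite{ADT} and \cite{NNC}, a large additive loss does require many antennas, but we do not know how many are needed to approach the ratio $1/(w+1)$. Our results do not give the capacity of the two-relay channel of \cite{MaricHui}, or the worst case when the gains follow a path-loss law.

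\appendices
\section{Proof of Theorem \ref{thm:cascade}}\label{app:cascade}

{\it Part (a):} Extend a cut of stage $k$ by placing all earlier stages on the source side and all later stages on the destination side. The only source-side antennas heard across this cut belong to stage $k$. Its value is therefore at most that of the original cut under the marginal input law.

Conversely, use optimal input laws for the stages, independently of each other. For any cut of the cascade there is a $k$ such that hub $k-1$ is on the source side and hub $k$ is not. Conditioning on the inputs of all other stages shows that the value of the cut is at least that of a cut of stage $k$. Hence the cut-set bound of the cascade is the smallest cut-set bound of a stage.

For time division, let stage $k$ be active in the slots congruent to $k$ modulo $w+1$, and let the hubs decode. Active stages do not hear each other, so $C_0/(w+1)$ is achievable.

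{\it Part (b):} It suffices to treat $K=w+1$, since appending further copies of the stage without backward links cannot increase capacity. Consider the network of Section~\ref{sec:cascade}. By part (a) and \eqref{eq:C0}, its cut-set bound is $C_0=BA$. We prove that
\begin{equation}\label{eq:goal}
\capa(\Nc)\le BA\Big(\frac1K+\frac3\ell+\frac{c(K,\ell)}Q\Big).
\end{equation}
Taking $\ell\ge6K/\epsilon$ and then $Q$ large gives \eqref{eq:main1}.

Fix a code of length $n$ from a reliable sequence of rate $R$, with message $W$. Signals now denote whole blocks, and $J_k=(J_{k,b})_{b\in[B]}$. {\it All constants in $O(\cdot)$ depend only on $K$ and $\ell$}, and not on $Q$, $n$ or the code.

We will draw auxiliary random indices, independently of the network. All entropies and mutual informations are conditioned on these indices, that is, averaged over them.

{\it Step 1: The rate through a hub.} Let $z=\frac{nQ}2\ln(2\pi e)$ be the entropy of the noise in \eqref{eq:hub}. Let $\Theta_k$ consist of $W$ and all noises except those at hub $k$. Given $\Theta_k$ and the past of $J_k$, all current inputs are determined, so $h(J_k|\Theta_k)=Bz$. Together with the power constraints, this gives
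\begin{equation}\label{eq:hJ}
h(J_k)\ge Bz,\qquad h(J_{k,b})\le z+nA .
\end{equation}
The destination's estimate is a function of $J_k$ and of the noises in the stages after $k$. These noises are independent of $W$ and are part of $\Theta_k$. By Fano's inequality,
\begin{equation}\label{eq:fano}
nR-o(n)\le I(\Theta_k;J_k)=h(J_k)-Bz .
\end{equation}

{\it Step 2: Removing dependence.} The hub inputs may be arbitrarily dependent. We make a random selection of them nearly independent by revealing a few others. This device is known as pinning or correlation rounding \cite{Montanari}, \cite{RaghavendraTan}.

Let $D_{k,b}=\lfloor\sqrt P\,X_{k,b}\rfloor\in\mathbb Z^n$. An integer vector with average second moment $\sigma^2$ has entropy at most $\frac n2\ln(2\pi e(\sigma^2+\frac1{12}))$. Therefore
\begin{equation}\label{eq:intent}
H(\text{a signed sum of at most $K\ell L$ of the }D_{k,b})\le nA+O(n).
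\end{equation}
A {\it sample} is an array $\Xi=(D_{i,\pi_{i,l}})_{i\in[K],\,l\in[\ell L]}$, where the $\pi_{i,l}$ are independent and uniform on $[B]$. Let $\Xi_1,\Xi_2,\ldots$ be samples with independent indices, and let $U_p=(\Xi_1,\ldots,\Xi_p)$. Since $A=O(Q)$ and $B=Q^2$,
\begin{equation}\label{eq:HU}
H(U_p)=O(nB)\qquad\text{for }p\le Q .
\end{equation}
From now on, $b$ is also uniform on $[B]$. By \eqref{eq:hJ} and \eqref{eq:HU},
\[
h(J_{k,b}|U_Q)\ge\frac{h(J_k|U_Q)}B\ge z-O(n),
\]
so that $I(J_{k,b};U_Q)\le nA+O(n)$. With \eqref{eq:intent}, the chain rule gives
\[
\sum_{p=0}^{Q-1}\sum_{k=1}^KI(D_{k,b},J_{k,b};\Xi_{p+1}|U_p)
=\sum_{k=1}^KI(D_{k,b},J_{k,b};U_Q)=O(nQ).
\]
Hence there is a $p<Q$ such that, for $U=U_p$ and a fresh sample $\Xi$,
\begin{equation}\label{eq:pin}
I(D_{k,b},J_{k,b};\Xi|U)=O(n)\qquad\text{for every }k .
\end{equation}

An entry of $\Xi$ from stage $i$, together with the other entries, is distributed as $D_{i,b}$ together with part of a fresh sample. By \eqref{eq:pin}, each entry therefore has mutual information $O(n)$ with all the others, given $U$. There are $O(1)$ entries, so the chain rule gives the following property.

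\smallskip
\noindent($*$) {\it Form a list from the pair $(D_{k,b},J_{k,b})$, counted as one item, and the entries of $\Xi$. Any two disjoint sublists have mutual information $O(n)$ given $U$.}
\smallskip

{\it Step 3: Replacing a cluster by $\ell$ relays.} Fix $k$, and write $D=D_{k,b}$ and $J=J_{k,b}$. In cluster $(k,b)$, select the relays $(j,g_j,\pi^j)$, $j\in[\ell]$, with all $g_j$ and $\pi^j$ independent and uniform. These relays are distinct, and $\pi^1,\ldots,\pi^\ell$ together form the indices of one fresh sample. Let $Y=(Y_1,\ldots,Y_\ell)$ be their observations.

The average of their inputs is a function of $Y$. Over the random selection, it is an unbiased estimate of the average in \eqref{eq:hub}. Its mean square error, averaged over coordinates, is at most $1/\ell$. The hub noise at time $t$ is independent of the inputs at time $t$. Thus
\[
h(J|Y)\le z+nQC(1/\ell)\le z+2nA/\ell .
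\]
Also, $h(J_k)\le H(U)+Bh(J|U)$. With \eqref{eq:fano} and \eqref{eq:HU}, we obtain
\begin{equation}\label{eq:looks}
\frac{nR-o(n)}B\le I(J;Y|U)+\frac{2nA}\ell+O(n).
\end{equation}

{\it Step 4: Passing to integers.} Put
\[
T_j=\sum_{i>k}\sum_{l=1}^{2^{g_j}}(-1)^lD_{i,\pi^j_{i,l}},\qquad
\hat Y=(D+T_j)_{j\in[\ell]} .
\]
Let $Z$ be the noise at the selected relays, and let $\Lambda=(W,J_1,\ldots,J_K)$. The variable $\Lambda$ determines $J$ and all hub inputs. It therefore also determines $U$, $\hat Y$ and $Y-Z$. Consequently,
\begin{align}
I(J;Y|\hat Y,U)&\le h(Y-\hat Y)-h(Y|\Lambda)\nonumber\\
&=h(Y-\hat Y)-h(Z)+I(Z;\Lambda).\label{eq:round}
\end{align}
By \eqref{eq:relay}, each coordinate of $Y-\hat Y-Z$ has magnitude at most $KL$. Hence $h(Y-\hat Y)-h(Z)\le O(n)$.

The last term in \eqref{eq:round} accounts for feedback. Let $Z^{\rm o}$ be the noise at all other relays of the network. By independence,
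\[
I(Z;\Lambda)\le I(Z;J_1,\ldots,J_K|W,Z^{\rm o}).
\]
Given $W$, $Z^{\rm o}$ and the past hub observations, all current inputs are determined except those of the selected relays. These relays contribute to only $Q$ hub antennas, with average power at most $(\ell/M)^2\le1/Q$ on each. The chain rule over time gives $I(Z;\Lambda)\le nQC(1/Q)\le n/2$. Therefore
\begin{equation}\label{eq:integer}
I(J;Y|U)\le I(J;\hat Y|U)+O(n).
\end{equation}

{\it Step 5: Entropies of sums.} We now use the entropy calculus of sums (see \cite{Tao}). For $0\le k\le K$ and $1\le g\le\ell^3+1$, define, with a fresh sample,
\[
\psi_k(g)=H\Big(\sum_{i>k}\sum_{l=1}^{2^g}(-1)^lD_{i,\pi_{i,l}}\,\Big|\,U\Big).
\]
The sample has enough entries because $\ell\ge2$. We have $\psi_K=0$, and $0\le\psi_k(g)\le nA+O(n)$ by \eqref{eq:intent}.

If $S$ and $S'$ are signed sums of disjoint sets of entries of a sample, then ($*$) gives
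\begin{equation}\label{eq:mono}
H(S+S'|U)\ge H(S|S',U)\ge H(S|U)-O(n).
\end{equation}
In particular,
\begin{equation}\label{eq:incr}
\psi_k(g+1)\ge\psi_k(g)-O(n).
\end{equation}

Fix the levels $g_1,\ldots,g_\ell$ for the moment, and let $\gamma=\min_jg_j$. Write $T_j=T'_j+T''_j$, where $T'_j$ contains the terms with $l\le2^\gamma$. Let $T'=(T'_j)_j$, $T''=(T''_j)_j$ and $\hat Y'=(D+T'_j)_j$. Since $\hat Y$ is a function of $(\hat Y',T'')$,
\begin{align}
I(J;\hat Y|U)&\le I(D,J;\hat Y'|U)+I(D,J,T';T''|U)\nonumber\\
&\le H(\hat Y'|U)-H(T'|D,J,U)+O(n)\nonumber\\
&\le H(\hat Y'|U)-\ell\psi_k(\gamma)+O(n).\label{eq:three}
\end{align}
The last two lines use ($*$). Next,
\[
H(\hat Y'|U)\le H(D+T'_1|U)+\sum_{j=2}^\ell H(T'_j-T'_1|U).
\]
The vector $D+T'_1$ is distributed as a partial sum of the sum that defines $\psi_{k-1}(\gamma)$. By \eqref{eq:mono}, its conditional entropy is at most $\psi_{k-1}(\gamma)+O(n)$.

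From each stage $i>k$, the difference $T'_j-T'_1$ has $2^\gamma$ terms of each sign, with independent uniform indices. Its conditional entropy is thus $\psi_k(\gamma+1)$. Substituting in \eqref{eq:three},
\begin{equation}\label{eq:key}
I(J;\hat Y|U)\le\psi_{k-1}(\gamma)-\psi_k(\gamma)
+(\ell-1)\big[\psi_k(\gamma+1)-\psi_k(\gamma)\big]+O(n).
\end{equation}

{\it Step 6: Summing over levels and stages.} Now average over the levels. For each $g$, we have $\Pr[\gamma=g]\le\ell/\ell^3=\ell^{-2}$. By \eqref{eq:incr}, the increments of $\psi_k$ become nonnegative after adding $O(n)$ to each. Their sum is at most $nA+O(n)$. Hence
\[
E\big[\psi_k(\gamma+1)-\psi_k(\gamma)\big]\le\frac{nA}{\ell^2}+O(n).
\]
Combining this with \eqref{eq:looks}, \eqref{eq:integer} and \eqref{eq:key}, we have for every $k\in[K]$
\[
\frac{nR-o(n)}B\le E\big[\psi_{k-1}(\gamma)-\psi_k(\gamma)\big]+\frac{3nA}\ell+O(n).
\]
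Neither $U$ nor the law of $\gamma$ depends on $k$. When we sum over $k$, the first term telescopes to $E[\psi_0(\gamma)]\le nA+O(n)$, as in the usual bound for acyclic interference patterns \cite{Jafar}. Dividing by $n$ and letting $n\to\infty$ gives
\[
\frac{KR}B\le A+\frac{3KA}\ell+O(1).
\]
Since $A=\frac Q2\ln2$, this is \eqref{eq:goal}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:embed}}\label{app:embed}
By \eqref{eq:ach}, only the converse remains. We first show that a weak relay can help only by forwarding its own noise. The lemma is a version, for randomized relay outputs, of an inequality of Liu and \"Ozg\"ur \cite[Eq.~(59)]{LiuOzgur}, and the proof follows their method.

\begin{MyLemma}\label{lem:weak}
Let $X$ be a random vector with finitely many values, and let $Z$ and $N$ be standard Gaussian vectors of the same dimension. Let $X,Z,N,\Theta$ be independent. For $0\le s<1$, put $Y=X+Z$ and $V=\sqrt s\,X+N$. If $F$ is a function of $(V,\Theta)$, then
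\[
I(X;F|Y)\le\frac s{1-s}\,I(N;F|X).
\]
\end{MyLemma}
\begin{IEEEproof}
By taking increasingly fine quantizations, we may assume that $F$ has finitely many values. For a value $a$, define
\[
\phi_a(v)=\Pr[F=a|V=v],\qquad
p(a|x)=E\,\phi_a(\sqrt s\,x+N),\qquad
q(a|y)=E\,\phi_a(\sqrt s\,y+\sqrt{1-s}\,N).
\]
The variables $F$ and $Z$ are independent given $X$, and $q(\cdot|y)$ is a probability distribution. Therefore
\begin{equation}\label{eq:var}
I(X;F|Y)\le E\ln\frac{p(F|X)}{q(F|X+Z)} .
\end{equation}
Fix $(x,a)$ with $p(a|x)>0$, and put $f(u)=\phi_a(\sqrt s\,x+u)/p(a|x)$. This is the density of $N$ given $(X,F)=(x,a)$ with respect to the standard Gaussian law. Moreover,
\[
\frac{q(a|x+z)}{p(a|x)}=\bar f(z),\qquad\text{where }\ \bar f(z)=Ef(\sqrt s\,z+\sqrt{1-s}\,N).
\]
Borell's reverse hypercontractive inequality \cite{Borell}, with exponents $0$ and $1-s$, states that for every nonnegative $f$,
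\[
E\ln\bar f(Z)\ge\frac1{1-s}\ln E\big[f(N)^{1-s}\big].
\]
Jensen's inequality under the density $f$ gives $\ln E[f^{1-s}]\ge-sE[f\ln f]$. Thus
\[
-E\ln\bar f(Z)\le\frac s{1-s}E[f\ln f].
\]
The average of $E[f\ln f]$ over $(x,a)$ is $I(N;F|X)$. Substituting in \eqref{eq:var} proves the lemma.
\end{IEEEproof}

{\it Converse for $\Ac$:} Let $\Sigma$ be the sum capacity of $\Ac$, and let $S=S_\mu(\Gc)$. We show that
\begin{equation}\label{eq:Sigma}
\Sigma\le KmC(m)+\frac{S+K^2\rho/m}{m-1}.
\end{equation}
Fix a code of length $n$. Let $X=(X_k)_k$ be the independent codewords of the nodes $a_k$, and let $Y=(Y_k)_k$. Let $J=(J_k)_k$ be the observations of $d$ on its $K$ links, and let $G_k$ be all observations of $v_k$. The subscript $-k$ means all indices except $k$. By Fano's inequality, it suffices to bound $I(X;J)/n$ by the right side of \eqref{eq:Sigma}.

We may assume that $I(X;J)\ge nKmC(m)$, since otherwise there is nothing to prove. Let $\Theta$ be all noises except those at $d$. The links into $d$ give $I(X,\Theta;J)\le n\rho'$. Hence little noise reaches the destination:
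\begin{equation}\label{eq:little}
I(\Theta;J|X)\le nK\rho/m .
\end{equation}
The pairs $(X_k,Y_k)$ are independent, so
\begin{align}
I(X;J)&\le I(X;Y)+\sum_kI(X_k;J|Y,X_1,\ldots,X_{k-1})\nonumber\\
&\le nKmC(m)+\sum_kI(X_k;J|Y,X_{-k}).\label{eq:chain}
\end{align}

Put $F_k=(G_k,J_{-k},X_{-k},Z_{-k})$. Node $b_k$ transmits only to $d$, and $d$ does not transmit. Thus $F_k$ is a function of $V_k$ and of variables independent of $(X_k,Z_k,N_k)$. Also, $J_k$ is a function of $(Y_k,G_k)$ and of the noises on the two isolated links at $b_k$. These noises are independent of $(X_k,Y_k,F_k)$. Lemma~\ref{lem:weak} with $s=\mu_k/m$ now gives
\begin{equation}\label{eq:each}
I(X_k;J|Y,X_{-k})\le I(X_k;F_k|Y_k)\le\frac{\mu_k}{m-1}I(N_k;F_k|X_k).
\end{equation}
The noise $Z_{-k}$ is independent of $(X,N_k,G_k)$, and $(N_k,Z_{-k},G_k)$ is a function of $(X,\Theta)$. By \eqref{eq:little},
\begin{align}
I(N_k;F_k|X_k)&=I(N_k;G_k|X)+I(N_k;J_{-k}|X,Z_{-k},G_k)\nonumber\\
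&\le I(N_k;G_k|X)+nK\rho/m.\label{eq:noise}
\end{align}

Finally, $V_k$ is a function of $(X,N_k)$. The nodes of $\Gc$ therefore operate as in Lemma~\ref{lem:outer}(a), with $T=X$ and with the noises $U_k=N_k$ in the role of messages. It follows that
\begin{equation}\label{eq:asmsg}
\sum_k\mu_kI(N_k;G_k|X)\le nS .
\end{equation}
Bounds \eqref{eq:chain}--\eqref{eq:asmsg} give \eqref{eq:Sigma}.

{\it Converse for $\Nc$:} Fix a code for $\Nc$, and let $X',Y',V',N'$ collect the variables in \eqref{eq:weak2}. The destination observes $(Y',J)$, and $J$ is a function of $V'$ and of the noises of $\Ac$. Apply Lemma~\ref{lem:weak} with $s=1/m'$, and then Lemma~\ref{lem:outer}(b) to $\Ac$ with $T=X'$ and $U_k=N'_k$:
\[
I(X';Y',J)\le nKm'C(m')+\frac{I(N';J|X')}{m'-1}\le nKm'C(m')+\frac{n\Sigma}{m'-1}.
\]
We have $\Sigma\le\rho'$ and $S\le\rho$. Using Fano's inequality, \eqref{eq:Sigma} and \eqref{eq:param}, we conclude that
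\begin{align*}
\frac{\capa(\Nc)-R_0}\alpha&\le m\big(\Sigma-KmC(m)\big)+\frac{m\Sigma}{m'-1}\\
&\le S+\frac{\rho(1+K^2)}{m-1}+\frac{m\rho'}{m'-1}\ \le\ S+\epsilon .
\end{align*}
\hfill$\blacksquare$

\section{Proof of Corollary \ref{cor:single}}\label{app:single}
Both schemes of Section III use a separate code on each antenna, apart from the code for $\Gc$.

{\it Splitting the nodes:} Split every node into {\it parts}, one for each antenna. The original antennas of a node of $\Gc$ stay together in one part. For each hub, source and destination, add one more part through which its decoded data pass; this part takes over the role of the node. In our schemes, the parts of a node exchange only digital data, between blocks, at bounded rates. In the second scheme the bound depends only on $(K,\rho,\epsilon)$.

Make each part a single-antenna node, giving it any antenna that it lacks. Whenever part $u$ must send data to part $v$ of the same node, add a node $p$ and links $u\to p$ and $p\to v$ of gain $h$. A cascade of identical stages remains one, and the spans of its backward links do not change.

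{\it Upper bound:} An original node can simulate all its parts and the added nodes between them, generating the new noises at random. By Lemma~\ref{lem:outer}, splitting does not increase capacity.

{\it Lower bound:} Fix $\eta>0$. During a fraction $1-\eta$ of each block, keep the nodes $p$ silent. The original antennas then see the original channel. During the remaining time, use the new links one at a time at unit power, with all other transmitters silent. If there are $\nu$ new links, each supports the rate $\eta C(h^2)/\nu$, which suffices for large $h$. The schemes thus retain a fraction $1-\eta$ of their rates.

For the cascade, the new stages have capacity at least $(1-\eta)BA$, while \eqref{eq:goal} still holds. For the network of Theorem~\ref{thm:embed}, the converse still holds and the achievable rate changes by a factor $1-\eta$. In both cases, we start from $\epsilon/2$ and take $\eta$ small enough. \hfill$\blacksquare$

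\end{document}
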